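# Minimax Regret for Markov Random Fields Can Be Nearly Twice $(d/2)\log n$

Claude

*Autonomous unpublished manuscript*

***Abstract*—For memoryless and Markov sources on a finite alphabet, with $d$ parameters and $n$ observations, the minimax regret over the whole parameter space is $(d/2)\log n+O(1)$. Does this law hold for images modeled by Markov random fields? If not, how large can the regret be? And what remains of Jeffreys' constant when there are phase transitions?**

**For square arrays of $n$ sites, with a constant boundary condition and unrestricted interactions, the law fails. For the class of all nearest-neighbor fields on $m$ letters, both the minimax regret and the minimax expected regret are at least $(1-\delta)\,d\log n-O(1)$, where $\delta\to0$ as $m\to\infty$. The same holds on every fixed alphabet, including the binary one, with $\delta\to0$ as the interaction window grows. For any family of fields specified by $d\ge2$ pattern counts, the minimax regret is at most**

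$$\frac{d^2}{d+1}\log n+O(1),$$

**and for each $d$ a nearest-neighbor family with hard constraints attains this value.**

**On a compact convex parameter set, in contrast, Bayes mixtures achieve regret at most $(d/2)\log(n/2\pi)+\log J+o(1)$ whenever the limiting pressure exists and its Jeffreys integral $J$ is positive. No mixing condition is needed. This value is minimax under a Gaussian fluctuation condition at almost every parameter, which we verify for the ferromagnetic Ising model with free boundary.**

***Index Terms*—Gibbs fields, Jeffreys' prior, Markov random fields, minimax redundancy, minimax regret, universal coding.**

## I. Introduction

We study how well an image can be compressed or predicted in comparison with the best Markov random field chosen after the image is seen. The image is an arbitrary array $x$ of letters from $\mathcal X=\{0,\dots,m-1\}$ on the square $\Lambda=\{1,\dots,L\}^2$, which has $n=L^2$ sites. It is extended by the letter $0$ outside $\Lambda$. A strategy is a probability mass function $q$ on arrays. Its regret against a family $p(x|\theta)$ is

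$$\log\frac1{q(x)}-\inf_\theta\log\frac1{p(x|\theta)}.$$

A *nearest-neighbor field* gives $x$ a probability proportional to

$$\exp\Big(\sum J_1(x_v,x_{v+(1,0)})+\sum J_2(x_v,x_{v+(0,1)})\Big),$$

where $J_1,J_2$ are real matrices and the sums run over adjacent pairs that meet $\Lambda$. These fields form an exponential family with $d=(m-1)(2m-1)$ parameters. Its statistic counts each nonzero letter and each horizontal or vertical pair of nonzero letters. All other letter and pair counts are affine functions of these.

Similarly, the *fields with window $\ell$* form the exponential family generated by the numbers of occurrences of the nonzero $\ell\times\ell$ patterns. As its statistic we take a maximal linearly independent set of these counts. Their number $d<m^{\ell^2}$ is the same for all large $L$.

For sequences the minimax regret is well understood. Shtarkov [19] identified the minimax strategy. Rissanen [15] obtained, under regularity conditions, the value

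$$\frac d2\log\frac n{2\pi}+\log\int\sqrt{\det I(\theta)}\,d\theta+o(1),\tag{1}$$

where $I$ is the Fisher information. Clarke and Barron [4] had found its analog for expected regret. These results keep the parameter away from the boundary of the parameter space.

Xie and Barron [22], [23] removed that restriction for memoryless sources. They showed that the faces of the simplex require a change in the prior but leave the value (1) unchanged, and they noted that (1) is the answer to be expected for other smooth families [23, Remark 4]. Jacquet and Szpankowski [12] and Takeuchi, Kawabata, and Barron [21] treated the whole parameter space of Markov chains, where the coefficient of $\log n$ is again $d/2$. Takeuchi and Barron [20] treat general smooth families, including dependent ones, under conditions that permit Laplace approximation. Grünwald and Harremoës [10] study finiteness of the regret on infinite alphabets.

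Less is known for fields. Baryshnikov, Duda, and Szpankowski [3] study the number of types, and coding the type gives regret at most $d\log n+O(1)$. Csiszár and Talata [5] select the neighborhood of a field by penalized pseudolikelihood, which does not require the minimax regret. We know of no earlier result that narrows the range from $d/2$ to $d$ for the coefficient over the whole parameter space.

We show that for large alphabets, or large windows, the coefficient is near $d$. The excess comes from fields near zero temperature, which correspond to the faces of the simplex in [23]. The mechanism is that, in two dimensions, the square of a count can be drawn as a combination of areas, and areas are again counts. A field can therefore penalize the squared distance between its pattern counts and a prescribed target. The counts are then fixed exactly, whereas in a regular family they fluctuate on the scale $\sqrt n$.

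We also find the largest coefficient that $d$ counts can produce, and we show that on compact convex parameter sets (1) remains an upper bound through phase transitions. Our constructions use standard devices for drawing computations in tilings [7], [16] and for controlling entropy by duplicating letters [11].

Section II gives definitions and a general bound for mixtures. Section III states the results, and Sections IV–VI prove them. Sections VII and VIII give applications. The tiling constructions are in the Appendix.

## II. Preliminaries

Logarithms are natural unless a base is shown. Terms written $O(1)$ may depend on the family but not on $n$. We consider exponential families

$$p(x|\theta)=\exp\big(\theta\cdot T(x)-\psi_n(\theta)\big),\qquad x\in\Omega_n,\quad\theta\in\mathbb R^d,$$

on finite sets $\Omega_n$. Such a sequence of families is *extensive* if $\log|\Omega_n|\le An$ and $|T(x)|_\infty\le An$ for some constant $A\ge1$. It is *integer* if $T$ takes values in $\mathbb Z^d$. Families of fields specified by pattern counts have both properties.

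For $\Theta\subseteq\mathbb R^d$, the minimax regret and the minimax expected regret are

$$r_n(\Theta)=\inf_q\sup_{x,\ \theta\in\Theta}\log\frac{p(x|\theta)}{q(x)},\qquad R_n(\Theta)=\inf_q\sup_{\theta\in\Theta}E_\theta\log\frac{p(X|\theta)}{q(X)}.$$

We write $r_n$ and $R_n$ when $\Theta=\mathbb R^d$. Clearly $R_n(\Theta)\le r_n(\Theta)$. Also, $R_n(\Theta)$ is at least the mutual information between $\theta$ and $T(X)$ under any prior on $\Theta$.

*Theorem 0 (Shtarkov [19]):* $r_n(\Theta)=\log c_n(\Theta)$, where $c_n(\Theta)=\sum_x\sup_{\theta\in\Theta}p(x|\theta)$.

Call a subset of $\Omega_n$ *exposed* if it is the set of minimizers of an affine function of $T$. We use two facts.

- **(E1)** If $E$ is exposed, so is the set of minimizers over $E$ of a second affine function of $T$. Indeed, $\Omega_n$ is finite, so it suffices to add a large multiple of the first function to the second.
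- **(E2)** If there are $M$ disjoint exposed sets, then $R_n\ge\log M$. Indeed, any $q$ gives one of them mass at most $1/M$. The uniform distribution on that set is a limit of members of the family, and its relative entropy from $q$ is at least $\log M$. Now use lower semicontinuity of relative entropy.

The next bound takes the place of Laplace approximation.

*Theorem 1:* Let $\Theta$ be compact and let $\theta_x$ maximize $p(x|\theta)$ over $\Theta$. Define $D_n$ by

$$\frac1{D_n}=\min_v\sum_{x,y}v(x)v(y)\exp\Big(-\tfrac12(\theta_x-\theta_y)\cdot(T(x)-T(y))\Big),\tag{2}$$

where $v$ ranges over distributions on $\Omega_n$. Then some Bayes mixture with a prior on $\Theta$ has regret at most $\log D_n$ for every $x$.

*Proof:* Put $\kappa(x,y)=p(x|\theta_y)/p(x|\theta_x)$. The exponential in (2) equals $\sqrt{\kappa(x,y)\kappa(y,x)}$. By the minimax theorem for matrix games,

$$\max_w\min_x\sum_yw(y)\kappa(x,y)=\min_v\max_y\sum_xv(x)\kappa(x,y)\ge\min_v\sum_{x,y}v(x)v(y)\kappa(x,y).$$

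Symmetrize the last sum and apply the arithmetic–geometric mean inequality. The result is at least $1/D_n$. Hence the maximizing distribution $w$ satisfies $\sum_yw(y)p(x|\theta_y)\ge p(x|\theta_x)/D_n$ for all $x$. □

The number $D_n$ is a maximum diversity in the sense of Leinster and Meckes [13].

## III. Main Results for Regret of Random Fields

*Theorem 2:* Consider one of the following classes, with unrestricted parameters and the constant boundary condition of Section I.

(a) All nearest-neighbor fields on $m\ge2$ letters. Put $\delta=Cm^{-2/3}\log^2m$, where $C$ is a sufficiently large absolute constant.

(b) All fields with window $\ell$ on $m\ge2$ letters, where $\ell$ is sufficiently large given $m$. Put $\delta=2^{-\ell/25}$.

With the class fixed and $n\to\infty$,

$$(1-\delta)\,d\log n-O(1)\ \le\ R_n\ \le\ r_n\ \le\ \frac{d^2}{d+1}\log n+O(1).$$

For the next theorem, a *constrained nearest-neighbor family* is given by a finite alphabet, a list of forbidden horizontal and vertical pairs, and sets of letters $A_1,\dots,A_d$, all independent of $L$. The set $\Omega_n$ consists of the arrays of nonzero letters that contain no forbidden pair, including pairs with the boundary. The statistic $T_i$ counts the sites whose letter lies in $A_i$.

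*Theorem 3:* Let $d\ge2$.

(a) For every extensive integer family and every $1\le\beta\le\infty$,

$$r_n\big(\{|\theta|_\infty\le\beta\}\big)\le\frac d2\log n+\frac{d-1}2\log\min\{\beta,n^{d/(d+1)}\}+O(1),\tag{3}$$

where the constant depends only on $A$ and $d$. In particular, $r_n\le\frac{d^2}{d+1}\log n+O(1)$.

(b) There is a constrained nearest-neighbor family with $d$ parameters for which both $r_n$ and $R_n$ equal $\frac{d^2}{d+1}\log n+O(1)$.

*Theorem 4:* Consider an extensive family and a compact convex set $\Theta$ with nonempty interior. Suppose $\psi_n/n$ converges on $\Theta$ to a function $\psi$, the pressure. Let $I(\theta)$ be the Hessian of $\psi$, which exists almost everywhere by convexity, and suppose that

$$J=\int_\Theta\sqrt{\det I(\theta)}\,d\theta>0.$$

Then there are Bayes mixtures on $\Theta$ whose maximum regret against $\Theta$ is at most

$$\frac d2\log\frac n{2\pi}+\log J+o(1).\tag{4}$$

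Suppose also that, for almost every $\theta\in\Theta$ and all $u\in\mathbb R^d$,

$$\log E_\theta\exp\big(u\cdot(T-E_\theta T)/\sqrt n\big)\to\tfrac12u^{\mathsf T}I(\theta)u.\tag{5}$$

Then $r_n(\Theta)$ equals (4), so these mixtures are asymptotically minimax.

*Corollary:* Let $\Theta$ be compact and convex with nonempty interior.

(a) For nearest-neighbor fields on any alphabet, the upper bound (4) holds and $r_n(\Theta)=(d/2)\log n+O(1)$.

(b) Consider the Ising model on cubes in $\mathbb Z^D$, $D\ge2$, with free boundary, coupling $\theta_1$ and external field $\theta_2$. If $\Theta\subset\{\theta_1\ge0\}$, then $r_n(\Theta)$ equals (4) with $d=2$. The set $\Theta$ may contain the critical point and part of the coexistence line.

*Remark 1:* The hard constraints in Theorem 3(b) can be removed at the cost of one parameter. Take the number of violations as an additional statistic and let its coefficient tend to $-\infty$. Thus there are families of strictly positive nearest-neighbor fields with $d\ge3$ parameters and coefficient at least $(d-1)^2/d$. This exceeds $d/2$ for $d\ge4$.

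*Remark 2:* A lattice polytope in a cube of side $O(n)$ has $O(n^{d(d-1)/(d+1)})$ vertices [1], and this order is attained [2]. So counting exposed sets cannot give the exponent $d^2/(d+1)$. The extremal family also uses entropy, in a layer of thickness $n^{1/(d+1)}$ along the boundary of the range of $T$.

*Remark 3:* Integrality is needed in Theorem 3(a). Give every row and column an index in $\{0,\dots,k\}$, and require the two indices to agree on the diagonal. These are local constraints, as in Lemma 2 of the Appendix. Let $\xi_0=0$ and let $\xi_1,\dots,\xi_k$ be linearly independent over $\mathbb Q$. Let $T_1$ sum $\xi_i$ along the diagonal, and let $T_2$ sum $\xi_i\xi_j$ over all sites, where $i,j$ are the indices of the site.

Then $T_2=T_1^2$, so $(T_1-\tau)^2$ is affine in $T$. Each of the $\binom{L+k}k$ level sets of $T_1$ is therefore exposed, and $R_n\ge(k/2)\log n-O(1)$ with only two parameters.

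*Remark 4:* Theorem 2 does not give the exact coefficient for the full classes. It gives no improvement on $d/2$ when both the alphabet and the window are small. We make no claim that the mixtures in Theorem 4 can be computed efficiently.

## IV. Proof of the Main Theorem

The upper bound in Theorem 2 is a case of Theorem 3(a). For the lower bound we construct many disjoint exposed sets. We first use a large auxiliary alphabet of *states*, and then write the states in the given alphabet.

A state is a quadruple $(j,f,\sigma,c)$, consisting of a label $j\in\{1,\dots,k\}$, two bits $f$ and $c$, and a sign $\sigma\in\{-,0,+\}$. A *picture* is a $W\times W$ array of cells with states that obey the following rules.

- **(R1)** The values $j$ and $f$ are constant along rows, and $f=1$ in the bottom row. A cell with $f=0$ has the same label as the cell below it. A cell with $f=1$ has a larger label than the cell below it, if there is one.
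- **(R2)** The signs in each row read $-\cdots-0+\cdots+$, with exactly one $0$. A cell has sign $-$ if and only if it has $f=0$ and the cell below it has sign $-$ or $0$.
- **(R3)** The bit $c$ is nonincreasing along rows. A cell with $f=0$ has the same $c$ as the cell below it. A cell in the top row, or directly below a cell with $f=1$, does not have both $c=1$ and $\sigma=+$.

Each rule can be checked from a cell and its four neighbors, with the border treated as a special neighbor.

By (R1), a picture consists of horizontal bands with distinct labels. Consider a band of height $a$. By (R2), its $i$th row has the sign $0$ in column $i$. By (R3), the bit $c$ equals $1$ exactly in its first $b$ columns, for some $0\le b\le a$. Conversely, every choice of increasing labels, positive heights summing to $W$, and such numbers $b$ gives a picture.

Call a cell *active* unless $f=c=1$, and let $t_j$ be the number of active cells with label $j$. The band above has $aW-b$ active cells. Counting cells within it gives

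$$a^2=2\#\{\sigma=-\}+\#\{\sigma=0\},\qquad ab=\#\{c=1\},$$

$$b^2=2\#\{c=1,\sigma=+\}+\#\{c=1,\sigma=0\}.$$

Expand $(aW-b)^2$ and sum over the bands. We obtain the key identity

$$\sum_{j=1}^kt_j^2=\sum_{\text{cells}}g_W(\sigma,c),\tag{6}$$

where

$$g_W(\sigma,c)=W^2\big(2\cdot1_{\sigma=-}+1_{\sigma=0}\big)-2Wc+c\big(2\cdot1_{\sigma=+}+1_{\sigma=0}\big).$$

Lemma 1 of the Appendix writes each cell as a $K\times K$ array of letters, called a *block*, and uses $k$ distinct patterns as the labels. The patterns are adjacent pairs in case (a) and windows in case (b). The numbers $K$ and $k$ do not depend on $L$, and $k-1\ge(1-\delta)d$. In case (a) we may assume that $m$ is large, since otherwise $\delta\ge1$ by the choice of $C$.

Let $N_j$ count the occurrences of pattern $j$, and put $W=\lfloor L/K\rfloor$. The lemma provides an affine function $V\ge0$ of $T$ with three properties.

- **(P1)** Every picture can be written as a $W\times W$ square of blocks, padded with zeros, so that $V=0$ and $N_j=t_j$ for all $j$.
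- **(P2)** In any array with $V=0$, the blocks that occur are disjoint and lie in $\Lambda$. Their states obey the local rules (R1)–(R3), where blocks sharing a full side are neighbors and every other side counts as border. An active block with label $j$ contains pattern $j$.
- **(P3)** On $\{V=0\}$, the number of border sides and the number of blocks with each value of $(f,\sigma,c)$ agree with affine functions of $T$.

The set $\{V=0\}$ is exposed. We shrink it four times, using (E1).

First, maximize the number of blocks. Every block contains exactly one site with both coordinates divisible by $K$, so there are at most $W^2$ blocks. By (P1) this number is attained.

Second, minimize the number of border sides. A maximal horizontal or vertical chain of neighboring blocks has at most $W$ members and two border ends. Hence there are at least $4W$ border sides, and (P1) attains this number. At equality every chain has $W$ members. A connected component spans at most $W$ rows and $W$ columns of blocks, so it is then a full $W\times W$ square. Thus every remaining array records a picture.

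Third, minimize $\sum_jN_j-\sum_jt_j$, which is affine in $T$ by (P3). We have $N_j\ge t_j$ by (P2), and (P1) attains equality. Hence $N_j=t_j$ for all $j$ on the remaining set, which still contains every array of (P1).

Fourth, let $\tau$ be the vector $(t_1,\dots,t_k)$ of any picture. On the remaining set, (6) gives

$$\sum_j(t_j-\tau_j)^2=\sum_{\text{blocks}}g_W(\sigma,c)-2\sum_j\tau_jN_j+\sum_j\tau_j^2.$$

The right side is affine in $T$ by (P3), and its minimum is zero. We obtain an exposed set on which $(N_1,\dots,N_k)=\tau$. Different vectors $\tau$ give disjoint sets.

It remains to count these vectors. For each $j<k$, choose $1\le a_j\le\lfloor W/k\rfloor$ and $0\le b_j\le a_j$, and give the remaining rows to band $k$. Since $b_j<W$, the number $a_jW-b_j$ determines $(a_j,b_j)$. So there are at least $(\lfloor W/k\rfloor^2/2)^{k-1}$ vectors $\tau$. By (E2),

$$R_n\ge(k-1)\log n-O(1)\ge(1-\delta)\,d\log n-O(1).\qquad\square$$

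## V. The Largest Possible Regret

### A. Proof of Theorem 3(a)

It suffices to treat finite $\beta$, since $c_n$ is a finite sum and our bound is uniform in $\beta$. Let $\theta_x$ maximize the likelihood over the cube $|\theta|_\infty\le\beta$, and put

$$\beta_x=|\theta_x|_\infty,\qquad\lambda_x=-\log p(x|\theta_x).$$

Comparison with $\theta=0$ shows that $0\le\lambda_x\le An$. Define

$$G(x,y)=\log\frac{p(x|\theta_x)}{p(x|\theta_y)}=\theta_y\cdot(T(y)-T(x))+\lambda_y-\lambda_x\ \ge0.\tag{7}$$

Call a set a *group* if $G\le d/4$ for all pairs of its members. A group contributes at most $e^{d/4}$ to $c_n$, so it suffices to cover $\Omega_n$ by few groups.

Suppose vectors $\eta_x,\xi_x\in\mathbb R^d$ satisfy $|\eta_{x,i}|\le\alpha_i$ and $|\xi_{x,i}|\le\gamma_i$, with $\alpha_i\gamma_i\ge1$. We claim that the indices $x$ can be split into $O(\prod_i\sqrt{\alpha_i\gamma_i})$ sets, within each of which

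$$(\eta_x-\eta_y)\cdot(\xi_x-\xi_y)\le d/4.\tag{8}$$

To see this, rescale $\eta_i$ and $\xi_i$ by reciprocal factors so that both are bounded by $\sqrt{\alpha_i\gamma_i}$. Sort the indices by the unit cube that contains $\eta_x+\xi_x$, and use $a\cdot b\le|a+b|^2/4$. This is the parametrization of Minty [14], and it is close to Dudley's method for approximating convex bodies [6].

For the points with $\beta_x\le1$, take $\eta_x=\theta_x$ and $\xi_x=T(x)$. The left side of (8) is then $G(x,y)+G(y,x)$, so $O(n^{d/2})$ groups suffice.

Divide the other points into $2d$ classes according to the index and sign of a largest coordinate of $\theta_x$. By symmetry, consider the class with $\theta_x=(\theta'_x,\beta_x)$, and write $T=(T',T_d)$. For its points with $b<\beta_x\le2b$, take

$$\eta_x=\frac{2b}{\beta_x}(\theta_x',1),\qquad\xi_x=(T'(x),\lambda_x).$$

By (7), the terms in $T_d$ cancel in the sum

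$$\frac{2b}{\beta_y}G(x,y)+\frac{2b}{\beta_x}G(y,x)=(\eta_x-\eta_y)\cdot(\xi_x-\xi_y).$$

This sum is at least $G(x,y)$. The first $d-1$ coordinates of $\eta_x$ are bounded by $2b$ and the last by $2$. Hence $O(n^{d/2}b^{(d-1)/2})$ groups suffice. Put $b_*=\min\{\beta,n^{d/(d+1)}\}$ and sum over the values $b=1,2,4,\dots$ below $b_*$. Since $d\ge2$, the total is $O(n^{d/2}b_*^{(d-1)/2})$.

Points with $\beta_x>b_*$ exist only if $b_*=n^{d/(d+1)}$. If two such points of the class have the same $T'$, then (7), applied in both orders, gives $|T_d(x)-T_d(y)|\le An/b_*$. So $T$ takes at most

$$(2An+1)^{d-1}(An/b_*+1)=O(n^{d/2}b_*^{(d-1)/2})$$

values on these points. Each level set of $T$ is a group, and (3) follows. □

### B. Proof of Theorem 3(b)

Only the lower bound on $R_n$ is needed. Put

$$N=\lfloor n/(d+2)\rfloor,\qquad h=\lfloor N^{1/(d+1)}\rfloor.$$

For $t=(y,u)\in\mathbb R^{d-1}\times\mathbb R$, define

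$$w(t)=|y|^2/N+2h-u,\qquad F(t)=Nw(t)^2/h^2.$$

Let $\mathcal T$ be the set of integer points with $y\in\{1,\dots,N\}^{d-1}$ and $h\le w(t)<2h$. Each $y$ admits exactly $h$ values of $u$, so

$$\log|\mathcal T|=\log(N^{d-1}h)=\frac{d^2}{d+1}\log n+O(1).\tag{9}$$

For $t\in\mathcal T$, put $s(t)=\lfloor4N-F(t)\rfloor$. This number and all coordinates of $t$ lie in $[0,n)$. Membership in $\mathcal T$ and the value of $s(t)$ can be computed in time polynomial in $\log L$. By Lemma 2 of the Appendix, there is a constrained nearest-neighbor family in which $T$ has range $\mathcal T$ and takes the value $t$ on exactly $2^{s(t)}$ arrays.

For $\tau\in\mathcal T$, let $P_\tau$ be the distribution of $T$ at the parameter $(\log2)\nabla F(\tau)$. Then $P_\tau(t)$ is proportional to $2^{-B(t,\tau)-\epsilon(t)}$, where $0\le\epsilon(t)<1$ and

$$B(t,\tau)=F(t)-F(\tau)-\nabla F(\tau)\cdot(t-\tau)=\frac N{h^2}(\Delta w)^2+\frac{2w(\tau)}{h^2}|\Delta y|^2.$$

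Here $\Delta$ denotes the difference between the values at $t$ and $\tau$. Define

$$\rho(t,\tau)=\frac N{h^2}(\Delta w)^2+\frac2h|\Delta y|^2,\qquad Z(\tau)=\sum_{t\in\mathcal T}2^{-\rho(t,\tau)/2}.$$

We have $\rho\le B\le2\rho$, and the normalizing sum of $P_\tau$ lies between $1/2$ and $Z(\tau)$. Therefore

$$\frac{2^{-2\rho(t,\tau)}}{2Z(\tau)}\le P_\tau(t)\le2\cdot2^{-\rho(t,\tau)}.\tag{10}$$

Let $\tau=(y,u)$ be uniform on $\mathcal T$. We show that $EZ(\tau)=O(1)$. Write $t=\tau+(e,i)$ with $e\in\mathbb Z^{d-1}$ and $i\in\mathbb Z$, so that

$$\Delta w=(2y\cdot e+|e|^2)/N-i.$$

Put $\phi(v)=2^{-Nv^2/(2h^2)}$. The terms with $e=0$ sum to at most $\sum_i\phi(i)=O(1)$, since $h^2\le N$. For $e\ne0$, the residue of $2y\cdot e$ modulo $N$ is uniform on the multiples of

$$g=\gcd(N,2e_1,\dots,2e_{d-1})\le2|e|.$$

Since $\phi$ is unimodal with maximum one,

$$E\sum_{i\in\mathbb Z}\phi(\Delta w)=\frac gN\sum_{j\in\mathbb Z}\phi\Big(\frac{|e|^2+jg}N\Big)\le\frac gN+\int\phi=O\Big(\frac{|e|}N+\frac h{\sqrt N}\Big).$$

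Multiply by $2^{-|e|^2/h}$ and sum over $e$. As $h^{d+1}\le N$, we get

$$EZ(\tau)=O\Big(1+\frac{h^{d/2}}N+\frac{h^{(d+1)/2}}{\sqrt N}\Big)=O(1).\tag{11}$$

Let $\bar P$ be the average of the distributions $P_\tau$. Since $\rho$ is a squared Euclidean distance, $\rho(t,\tau')\ge\rho(\tau',\tau)/2-\rho(t,\tau)$. With (10), this gives

$$\bar P(t)\le\frac{2\cdot2^{\rho(t,\tau)}Z(\tau)}{|\mathcal T|},\qquad\frac{P_\tau(t)}{\bar P(t)}\ge\frac{|\mathcal T|\,2^{-3\rho(t,\tau)}}{4Z(\tau)^2}.$$

Also, (10) gives $E[\rho(T,\tau)\mid\tau]\le2\sum_t\rho\,2^{-\rho}\le3Z(\tau)$. By (11), the mutual information $E\log(P_\tau(T)/\bar P(T))$ is at least $\log|\mathcal T|-O(1)$. Now use (9). □

## VI. Bounded Interactions and Jeffreys' Constant

### A. The Upper Bound in Theorem 4

By Theorem 1, it suffices to prove that $\limsup_n(2\pi/n)^{d/2}D_n\le J$. Define the proximal map

$$P(z)=\arg\min_{\theta\in\Theta}\big\{\psi(\theta)+\tfrac12|z-\theta|^2\big\},$$

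and define $P_n$ in the same way from $\psi_n/n$. The functions $\psi_n/n$ are uniformly Lipschitz, so they converge uniformly on $\Theta$. Strong convexity of the two objectives gives

$$\sup_z|P_n(z)-P(z)|^2\le2\sup_\Theta|\psi_n/n-\psi|\to0.$$

The points $z_x=\theta_x+T(x)/n$ lie in a fixed closed ball $B$. The optimality condition for $\theta_x$ says that $\theta_x=P_n(z_x)$.

We use two facts from convex analysis [17]. First, $P$ is $1$-Lipschitz and is the gradient of a convex function. Its derivative $M(z)$ therefore exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. Second, by Alexandrov's theorem, almost every interior point $\theta$ is *regular*, meaning that every subgradient of $\psi$ at $\theta'$ equals $\nabla\psi(\theta)+I(\theta)(\theta'-\theta)+o(|\theta'-\theta|)$.

Put $j(z)=\sqrt{\det M(z)\det(\mathrm{Id}-M(z))}$. We claim that

$$\int_Bj(z)\,dz\le J.\tag{12}$$

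Only points with $\det M(z)>0$ contribute. By the area formula for Lipschitz maps [8], for almost every such $z$ the point $\theta=P(z)$ is interior and regular. At these points $z=\theta+\nabla\psi(\theta)$, so $P$ is injective on them. Since $z'-P(z')$ is a subgradient at $P(z')$, differentiation gives $\mathrm{Id}-M=I(\theta)M$. Hence $j=\sqrt{\det I(\theta)}\,\det M$, and the area formula yields (12).

For a positive definite matrix $Q$, define

$$u_Q(z)=\tfrac12\big(QP(z)+Q^{-1}(z-P(z))\big),$$

and let $j_Q$ be its absolute Jacobian, which is bounded. We have $\inf_Qj_Q(z)\le j(z)$ almost everywhere. To see this, take $Q$ to commute with $M(z)$ and use

$$\inf_{q>0}\tfrac12\big(q\mu+(1-\mu)/q\big)=\sqrt{\mu(1-\mu)}$$

for each eigenvalue $\mu$.

Fix $\varepsilon>0$. By dominated convergence along a dense sequence of matrices, there are finitely many $Q_i$ with $\int_B\min_ij_{Q_i}\le J+\varepsilon$. Partition $B$ according to the minimizing index. Enlarge the parts to open sets $U_i$ with $\sum_i\int_{U_i}j_{Q_i}\le J+2\varepsilon$, and choose compact sets $F_i\subset U_i$ that cover $B$. By the area formula, the compact sets $u_{Q_i}(F_i)$ have open neighborhoods $V_i$ with

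$$\sum_i\operatorname{vol}(V_i)\le J+3\varepsilon.$$

Assign each $x$ to a class $i$ with $z_x\in F_i$, and put

$$u_x=\tfrac12\big(Q_i\theta_x+Q_i^{-1}T(x)/n\big).$$

Then $u_x-u_{Q_i}(z_x)\to0$ uniformly in $x$. Let $\varphi_n$ be the centered normal density with covariance $\mathrm{Id}/(2n)$. For $x,y$ in the same class, the inequality $a\cdot b\le|a+b|^2/4$ shows that the exponential in (2) is at least

$$e^{-n|u_x-u_y|^2/2}=\Big(\frac{2\pi}n\Big)^{d/2}\int\varphi_n(u-u_x)\varphi_n(u-u_y)\,du.$$

Given a distribution $v$, let $g_i(u)$ be the sum of $v(x)\varphi_n(u-u_x)$ over class $i$. Then $\sum_i\int_{V_i}g_i\to1$ uniformly in $v$. Discard the terms of (2) that join different classes and apply the Cauchy–Schwarz inequality. The sum in (2) is at least

$$\Big(\frac{2\pi}n\Big)^{d/2}\sum_i\int_{V_i}g_i^2\ \ge\ \Big(\frac{2\pi}n\Big)^{d/2}\frac{1-o(1)}{J+3\varepsilon}.$$

Let $\varepsilon\to0$. □

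### B. The Lower Bound in Theorem 4

This part is the usual Laplace argument, as in [20]. We start from the identity

$$c_n(\Theta)=\int_\Theta E_\theta\left[\frac{p(X|\theta_X)}{\int_\Theta p(X|\theta')\,d\theta'}\right]d\theta.\tag{13}$$

Fix an interior $\theta$ at which (5) holds and $I(\theta)$ is positive definite. Let $k_n(u)$ denote the left side of (5), and let $Y=(T-E_\theta T)/\sqrt n$. Then

$$p(X|\theta+u/\sqrt n)/p(X|\theta)=e^{u\cdot Y-k_n(u)}.$$

By (5), the variables $Y$ are tight and the convex functions $k_n$ converge locally uniformly. Given $C'$, convexity and $k_n(0)=0$ show that $k_n(u)\ge(C'+1)|u|$ outside a fixed ball, for all large $n$.

Thus, uniformly for $|Y|\le C'$, the maximum and the integral of $e^{u\cdot Y-k_n(u)}$ over $\sqrt n(\Theta-\theta)$ converge to their Gaussian counterparts. The ratio in (13), multiplied by $(2\pi/n)^{d/2}$, therefore tends in probability to $\sqrt{\det I(\theta)}$. Two applications of Fatou's lemma give $\liminf_n(2\pi/n)^{d/2}c_n(\Theta)\ge J$. □

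### C. Proof of the Corollary

The pressure exists for translation-invariant finite-range interactions with any of these boundary conditions [9].

For (a), we show that $\nabla^2\psi_n\ge cn\,\mathrm{Id}$ on $\Theta$ for some $c>0$. Take $\lfloor L/4\rfloor^2$ disjoint $4\times4$ squares, and condition on all sites outside their $2\times2$ centers. The centers are then independent and contribute additively to $T$.

The ring around a given center is all zeros with probability bounded below on $\Theta$. In that event, every filling of the center has conditional probability bounded below. The changes in $T$ obtained by inserting a single letter or an adjacent pair span $\mathbb R^d$. Hence every unit linear combination of $T$ has variance at least $cn$, as claimed.

It follows that $J>0$. By strong concavity of the log likelihood, it also follows that the ratio in (13) is at least $(cn/2\pi)^{d/2}$. This proves (a).

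For (b), the same argument with cubes and a constant surrounding spin gives $J>0$. It remains to check (5) when $\theta_1>0$ and $\theta_2\neq0$, and by symmetry we take $\theta_2>0$. Put $a=e^{-2\theta_1}$ and $z=e^{-2\theta_2}$. Up to a nonvanishing factor, the partition function is $\sum_Sa^{|\partial S|}z^{|S|}$, where $S$ ranges over sets of sites and $\partial S$ is the edge boundary.

Ruelle's extension of the Lee–Yang theorem [18] gives the following for $0<\rho<1$. If $1+az_1+az_2+z_1z_2$ has no zero with $|z_1|,|z_2|<\rho$, then the partition function has no zero with $|z|<\rho^{2D}$. For real $a\in(0,1)$ this polynomial has no zero in the open unit bidisc. By compactness, the hypothesis also holds for nearby complex $a$.

Choose $\rho$ with $\rho^{2D}>e^{-2\theta_2}$. The functions $\psi_n/n$ are then analytic on a fixed complex neighborhood of $\theta$, and their real parts are uniformly bounded above. By Vitali's theorem they converge near $\theta$, together with their derivatives. Taylor expansion gives (5). □

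## VII. Application in Prediction and Gambling

Suppose the sites are revealed one at a time, in an order that may depend on the letters already seen. The product of a forecaster's predictive probabilities is a probability mass function $q$ on arrays. A field that predicts by its own conditional probabilities has cumulative logarithmic loss $\log1/p(x|\theta)$ in every order. The lower bounds of Theorem 2 therefore hold however the scan is chosen.

For a gambler who divides all current wealth among the possible next letters, the odds cancel from the ratio of wealths, as in [23, Section VI]. In the settings of Theorem 2, there is always an array on which the gambler ends with only a fraction $O(n^{-(1-\delta)d})$ of the wealth attainable by a field chosen with hindsight.

Causal context models behave differently. Suppose each letter is predicted from a fixed set of previously revealed neighbors. These neighbors are side information in the sense of [23, Section IX], and the strategy given there has regret at most $\frac12\log n$ per parameter, plus a constant, over the whole parameter space. Thus, for large alphabets or windows, a parameter of a noncausal image model costs nearly twice as much in the minimax sense.

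## VIII. Application in Data Compression

The normalized maximum-likelihood code has the same regret $r_n$ on every array. For the classes of Theorem 2 with small $\delta$, it therefore charges nearly $d\log n$ even to an image drawn from a fixed, weakly interacting field. This matters when its length is used for model selection.

Theorem 3 shows how to avoid the charge. Let $q_\beta$ be the minimax strategy for $|\theta|_\infty\le\beta$, and put

$$q=\frac12q_\infty+\frac12\sum_{j\ge1}\frac{q_{2^j}}{j(j+1)}.$$

The maximum regret of $q$ is at most $r_n+\log2$. By (3), for all $x$ and $\theta$, with $\beta=\max\{2,|\theta|_\infty\}$,

$$\log\frac{p(x|\theta)}{q(x)}\le\frac d2\log n+\frac{d-1}2\log\beta+2\log\log_2\beta+O(1).$$

So one code is within one bit of minimax and has regret at most $(d/2)\log n+O(1)$ against every fixed field. The inequality also shows that any coefficient above $d/2$ requires interactions that grow at least as fast as a power of $n$.

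## Appendix

*Lemma 1 (Writing pictures in a field):* In case (a) of Theorem 2 with $m$ large, and in case (b), there are $K$ and $k$, independent of $L$, with $k-1\ge(1-\delta)d$, such that (P1)–(P3) hold for all large $L$.

*Proof:* Code each state by a bit string beginning with $1$, and code the border by the zero string. The *variables* of a block are:

- the codes of its own state and of its four neighbors;
- the contents of certain data sites;
- the gate values of a circuit with gates of fan-in two.

The circuit checks that the state is valid, that (R1)–(R3) hold between it and its neighbors, and that the data are as prescribed below.

Divide the block into a square grid of *positions*. Some positions away from the sides form *holes*, which hold the data. A *line* is a row or column of positions that meets no hole. Each position outside the holes *displays* some of the variables. A *symbol* is a position together with values for the variables displayed there.

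Display every variable on a horizontal and a vertical line of its own. Every other line meets this cross, so adding further lines keeps the set that displays the variable connected. Using a new line each time, display together the variables of each gate, and the bits of $(f,\sigma,c)$. Using a new row and column for each $i$, display together the $i$th bits of the five codes. Discard the symbols that violate a gate or show a rejecting output.

Finally, divide the data variables into boundedly many sets of size at most $\nu$. Each set is displayed at all $\nu$ positions of a *ray*, specified below, and the rays are disjoint. The $i$th variable of the set is also displayed on the line perpendicular to the ray through its $i$th position.

Each position now displays at most $\nu+O(1)$ variables. The side of the grid can be taken linear in $\nu$ and the total number of variables.

*Case (a).* Positions are single sites, variables are bits, and $\nu=\lceil\frac13\log_2m\rceil$. Set aside $m_0$ data letters and a blank letter, all nonzero, and code them by $3\nu$ bits. The labels are the $k=2m_0^2$ horizontal and vertical pairs of data letters, in lexicographic order.

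The holes are one horizontal and one vertical domino. They are more than $2\nu+2$ apart in both coordinates, and equally far from the sides. An active block shows its label in the domino of the appropriate direction. All other hole sites are blank. From each hole site, three straight rays leave in the three free directions, each displaying one third of the code of that site.

The circuit makes comparisons and equality tests on strings of length $O(\log m)$. It has size $O(\log m)$, uniformly in $m_0$. Thus $K=O(\log m)$, and there are $O(m^{1/3}\log^2m)$ symbols. Make each symbol a further nonzero letter. We can then take $m_0=m-O(m^{1/3}\log^2m)$, which gives

$$k-1\ge d-O(m^{4/3}\log^2m).$$

Let $V$ count the adjacent pairs of letters that violate one of the following requirements on the neighbor of a symbol.

1. Toward another position outside the holes, the neighbor is a symbol for that position, and the two agree on their common variables.
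2. Toward a hole site, the neighbor is a data letter or the blank, and the relevant third of its code agrees with the ray.
3. Across a side of the block, there are two possibilities. The neighbor may be a symbol for the facing position of an adjacent block, with each one's displayed neighbor bits equal to the other's own bits. Or it may be $0$, in which case the displayed bits for that neighbor are zero.

Property (P1) is immediate, since two data letters are adjacent only in the domino of an active block.

Suppose $V=0$. The positions outside the holes are connected, so every symbol belongs to a complete block inside $\Lambda$. Every variable has a single value in that block, and the circuit accepts. Two overlapping blocks would share a site on their sides, and the symbol there determines its block. Hence distinct blocks are disjoint. Requirement 3 makes the neighbor codes correct, and (P2) follows.

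Each number in (P3) is a count of symbols at one fixed position that displays the relevant bits, with suitable weights. This proves (P3).

*Case (b).* Put $G=\lfloor\ell/20\rfloor$ and $g=G-2$. The labels are the $\ell\times\ell$ patterns with no $g$ equal consecutive letters in any row or column, in lexicographic order. A union bound gives

$$k\ge m^{\ell^2}(1-2\ell^2m^{1-g}),$$

so $k-1\ge(1-2^{-\ell/25})d$ for large $\ell$.

Positions are now $G\times G$ squares of sites, and variables take values in $\mathcal X$. There is one central hole of $22\times22$ positions. In its middle lies an $\ell\times\ell$ *patch*, which shows the label if the block is active and is all ones otherwise. The rest of the hole is filled with ones.

Measure coordinates in units of $G$ from the center of the hole. The upper right quadrant of the patch has $(100+o(1))G^2$ sites as $\ell\to\infty$. Distribute their variables among the $180$ positions in $[0,20]\times[11,20]$, with at most $\nu=\lfloor0.6\,G^2\rfloor$ at each. These positions lie in a common window with the upper right quarter of the hole. From each of them a ray runs upward in steps of nine positions. Treat the other quadrants by reflection. The rays are disjoint, and consecutive positions of a ray lie in a common window.

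Write each symbol as a $G\times G$ *tile*. Its first and last columns are ones. Its bottom row is the *signature* $10^g1$, and the rest of its second column is ones. The other $(G-1)(G-3)$ sites identify the symbol. This is possible for large $\ell$, because the circuit has size polynomial in $\ell$, so there are at most $\ell^{O(1)}m^{0.6G^2+O(1)}$ symbols.

Call the array obtained by writing a picture in this way, padded with zeros, a *written picture*. Let $V$ count the windows whose pattern occurs in no written picture of the given size. In a written picture, every finite horizontal run of zeros other than those in the bottom rows of tiles is shorter than $g$. So the signature occurs only as the bottom row of a tile.

For (P1), we must check that a window other than an active patch never shows a label. An inactive patch is constant. A window that differs from a patch but meets it in at least $g$ rows and $g$ columns contains $g$ consecutive ones from the surrounding hole. Any remaining window contains a square of the $G$-grid disjoint from all patches. That square is a tile, all ones, or all zeros, and in each case it has a constant column. Hence $N_j=t_j$.

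Now suppose $V=0$. Any window containing a tile also occurs in a written picture. There the signature marks a genuine tile, whose code fixes its position in a block. Applying this to windows that contain adjacent positions shows that every tile extends to a complete block.

Applying it to the windows described above shows that variables agree along lines and rays and that the hole has the prescribed contents. Applying it across a side shows that there is either an adjacent block with matching codes, or zeros with the border code.

Two overlapping blocks would have intersecting tiles on their sides. These lie in a common window, so they coincide, and hence so do the blocks. Tiles lie in $\Lambda$ because their outer columns are nonzero. This proves (P2).

The number of copies of a given tile is the number of windows with that tile in their lower left corner. This is linear in $T$, so (P3) follows as in case (a). □

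*Lemma 2 (Realizing prescribed counts and multiplicities):* For each $L$, let $\mathcal T_L$ be a set of integer points in $[0,L^2)^d$, and let $s_L:\mathcal T_L\to\{0,\dots,L^2-1\}$. Suppose the relation "$t\in\mathcal T_L$ and $s=s_L(t)$" is decidable in time polynomial in $\log L$. Then there is a constrained nearest-neighbor family in which, for all large $L$, the statistic has range $\mathcal T_L$ and takes the value $t$ on exactly $2^{s_L(t)}$ arrays.

*Proof:* We may impose conditions on $3\times3$ windows, including the boundary letter. Indeed, take the allowed windows with nonzero center as new letters. Require adjacent letters to agree on their overlap, and require a letter next to the boundary to show zeros on that side. This recoding is a bijection onto the arrays of a nearest-neighbor system.

Number the rows and columns from $0$ to $L-1$. A letter consists of the following layers.

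1. *Diagonal.* Among the sites of the bottom row and left column, only the corner is marked. Any other site is marked exactly when its lower left neighbor is.

2. *Counter.* Each site has a digit and a carry. The digits in the bottom row are zero. The carry is one in the left column, and elsewhere it is the product of the digit and carry to the left. The digit above a site is the sum modulo two of its digit and carry. Thus row $y$ displays $y$ in binary.

3. *Choices.* For each $i\le d+1$ there is a bit that is constant on rows, nonincreasing upward, and zero in the top row. It selects $a_i\in\{0,\dots,L-1\}$, the first row in which it vanishes. A similar bit selects a column $b_i$. A further bit, constant on rows and equal to the column bit on the diagonal, selects row $b_i$.

4. *Registers.* For each selected row, and for the top row, there is a bit that is constant on columns and equals the counter digit in that row. The bottom row thus displays $L-1$ and all $a_i,b_i$ in binary. One more bit marks the extent of this input. It is the logical "or" of the register bit for $L-1$ and its own value to the right, taken as zero outside $\Lambda$.

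5. *Computation.* The rows are successive configurations of a deterministic one-tape Turing machine, started at the lower left corner with the registers as input. A halted configuration is repeated. With $t_i=a_iL+b_i$, the machine accepts exactly when $t=(t_1,\dots,t_d)\in\mathcal T_L$ and $t_{d+1}=s_L(t)$. A nonaccepting head is forbidden in the top row.

All these conditions involve only $3\times3$ windows. The numbers $a_i,b_i$ determine every layer. For large $L$ the machine halts within the square. So the allowed arrays correspond one-to-one to the accepted vectors $(t_1,\dots,t_{d+1})$.

Let $A_i$ consist of the recoded letters that lie below row $a_i$, or in row $a_i$ and to the left of column $b_i$. Exactly $t_i$ sites have a letter in $A_i$. Finally, replace each letter of $A_{d+1}$ by two copies with the same allowed neighbors and the same membership in $A_1,\dots,A_d$. The array for $t$ is replaced by exactly $2^{s_L(t)}$ arrays. □
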